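\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\tv}[1]{\left\Vert#1\right\Vert_{\mathrm{TV}}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfh}{\bm{h}}
\newcommand{\bft}{\bm{t}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\bfw}{\bm{w}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfW}{\bm{W}}
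\newcommand{\bfZ}{\bm{Z}}
\allowdisplaybreaks

\begin{document}

\title[Approximate Exceedance Stability]{Generalized Pareto Copulas: The Optimal Exponent for Approximate Exceedance Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Pareto copulas (GPC) are characterized by the exceedance stability of all their margins. We prove a quantitative form of this characterization and determine its optimal exponent in every dimension $d$.

If a copula is exceedance stable above a threshold up to an error $\eps$, then its distance from a GPC above the same threshold is $O(\eps^{\theta_d}\log^2(e/\eps))$, where $\theta_2=1$, $\theta_3=4/5$, and $\theta_d=(d-2)/(2d-5)$ for $d\ge4$. No logarithm is needed for $d=2$. Explicit copulas show that none of the exponents can be increased. Neither smoothness nor a domain of attraction condition is assumed.

As a consequence we find, up to logarithms, the rate at which a Kolmogorov--Smirnov type test of exceedance stability detects departures from a GPC.
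\end{abstract}

\maketitle

\section{Introduction and Preliminaries}\label{sec:intro}

Let $\bfU=(U_1,\dots,U_d)$, $d\ge 2$, be a random vector (rv) whose distribution function (df) is a copula $C$. Products, quotients, inequalities, maxima $\vee$ and minima $\wedge$ of vectors are taken componentwise. We write $\bfe_i$ for the $i$-th unit vector and $\bfU_T=(U_i)_{i\in T}$.

A \emph{$D$-norm} is a norm on $\R^d$ of the form
\[
\norm{\bfx}_D=E\Big(\max_{1\le i\le d}\abs{x_i}Z_i\Big),
\]
where the \emph{generator} $\bfZ$ has nonnegative components with mean one. One calls $C$ a \emph{generalized Pareto copula} (GPC) if, for some $D$-norm and some $\bfv\in(0,1]^d$,
\begin{equation}\label{eq:gpc}
C(\bfone-\bfu)=1-\norm{\bfu}_D,\qquad \bfu\in[\bfzero,\bfv].
\end{equation}
The use of these copulas for multivariate exceedances is justified by the following result, whose sufficiency part goes back to \citet{FG08}.

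\begin{theorem}[{\citet[Theorem 4.1]{FPW}}]\label{thm:FPW}
The copula $C$ is a GPC iff there is $\bfv\in(0,1]^d$ such that
\begin{equation}\label{eq:stab}
P(\bfU_T\ge\bfone-t\bfu_T)=tP(\bfU_T\ge\bfone-\bfu_T)
\end{equation}
for all nonempty $T\subset\set{1,\dots,d}$, all $\bfu\in[\bfzero,\bfv]$ and all $t\in[0,1]$.
\end{theorem}

Data can confirm the \emph{exceedance stability} \eqref{eq:stab} only up to an error, and Theorem \ref{thm:FPW} then gives no information. We measure the errors in \eqref{eq:stab} and \eqref{eq:gpc} as follows.

\begin{defi}
For $\bfv\in(0,1]^d$, the \emph{stability defect} of $C$ is
\[
\Delta(C,\bfv):=\frac1{\norm{\bfv}_1}\sup_{T,\bfu,t}\abs{P(\bfU_T\ge\bfone-t\bfu_T)-tP(\bfU_T\ge\bfone-\bfu_T)},
\]
with $T,\bfu,t$ as in Theorem \ref{thm:FPW}. Its \emph{distance from a GPC} is
\[
\rho(C,\bfv):=\frac1{\norm{\bfv}_1}\inf_{\norm\cdot_D}\ \sup_{\bfu\in[\bfzero,\bfv]}\big|C(\bfone-\bfu)-1+\norm{\bfu}_D\big|.
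\]
\end{defi}

The probability that some $U_i$ exceeds $1-v_i$ lies between $\norm{\bfv}_1/d$ and $\norm{\bfv}_1$. Thus both errors are measured relative to the mass of the tail, and both are at most one. For $\bfv\le\bfone/d$, every $D$-norm occurs in \eqref{eq:gpc} for some copula; see Lemma \ref{lem:copula}. Our main result is the following.

\begin{theorem}\label{thm:main}
Put
\[
\theta_2:=1,\qquad \theta_3:=\frac45,\qquad \theta_d:=\frac{d-2}{2d-5},\quad d\ge4.
\]
There are constants $c_d,c_d'>0$, depending only on $d$, such that the following holds for each $\eps\in(0,1]$.
\begin{enumerate}[\upshape(i)]
\item For every copula $C$ and every $\bfv\in(0,1]^d$ we have $\Delta(C,\bfv)\le 2^{d+1}\rho(C,\bfv)$ and
\[
\Delta(C,\bfv)\le\eps\quad\Longrightarrow\quad\rho(C,\bfv)\le c_d'\,\eps^{\theta_d}\log^2(e/\eps).
\]
If $d=2$, the logarithmic factor can be omitted.
\item For every $s\in(0,1/d]$ there is a copula $C$ with
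\[
\Delta(C,s\bfone)\le\eps\qquad\text{and}\qquad\rho(C,s\bfone)\ge c_d\,\eps^{\theta_d}.
\]
\end{enumerate}
\end{theorem}

Pointwise limits of $D$-norms are $D$-norms \citep{Falk19}, so Theorem \ref{thm:FPW} is the limiting case $\eps\downarrow0$ of part (i). The optimal exponents $1,4/5,2/3,3/5,4/7,\dots$ decrease to $1/2$. In particular, $\Delta$ and $\rho$ are comparable up to constants only in the bivariate case. We do not determine the best power of the logarithm for $d\ge3$.

Exact threshold stability of multivariate generalized Pareto distributions and processes is also studied by \citet{RT06}, \citet{FdH14} and \citet{RSW18}. Error bounds for characterizations by lack of memory are classical in dimension one; see \citet{AV86} and \citet{Jan03}. For the bivariate Marshall--Olkin distribution see \citet{BR91}. \citet{Has25} bounds distances between two given max-stable df. We are not aware of an earlier bound for $\rho$ in terms of $\Delta$.

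One proves Theorem \ref{thm:FPW} by dividing \eqref{eq:stab} by $t$ and letting $t\downarrow0$, which is useless in the presence of an additive error. It is easy to see that $1-C(\bfone-\bfu)$ is close to a homogeneous function when $\Delta$ is small. A $D$-norm must, however, also be completely alternating with respect to $\vee$ \citep{Mol08,Res13}. This constraint is the reason for the projection estimators of \citet{GS12}, and Theorem \ref{thm:main} determines what it costs in our setting. The loss for $d\ge3$ comes from components that cross their threshold only when other components are far above theirs.

Section \ref{sec:dual} gives a dual bound for $\rho$. Section \ref{sec:reduction} reduces part (i) of Theorem \ref{thm:main} to the approximation of a single bounded function, and Section \ref{sec:upper} carries out this approximation. The copulas of part (ii) are constructed in Section \ref{sec:lower}. Statistical consequences follow in Section \ref{sec:stat}.

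Throughout, $\norm\cdot$ without index is the maximum norm, $\tv\cdot$ is the total variation norm of a signed measure, and $m:=d-1$. \emph{Homogeneous} means positively homogeneous of degree one, unless another degree is stated. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $d$. For a function $F$ of $n$ variables, $\partial F:=\partial_1\cdots\partial_nF$ is its mixed derivative.

\section{Tail Functions and $D$-Norms}\label{sec:dual}

We begin with a standard way to complete a tail to a copula, in the spirit of the piecing-together approach of \citet{ABF12}.

\begin{lemma}\label{lem:copula}
Let $\bfv\in(0,1/d]^d$, and let $\lambda$ be a measure on $(0,\infty]^d$ with $\lambda(w_i\le t)=t$ for $0\le t\le v_i$, $1\le i\le d$. Then there is a copula $C$ with
\[
1-C(\bfone-\bfu)=\lambda(w_i\le u_i\text{ for some }i),\qquad\bfu\in[\bfzero,\bfv].
\]
\end{lemma}

\begin{proof}
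The restriction of $\lambda$ to $\set{w_i\le v_i\text{ for some }i}$ has mass at most one. Put the missing mass at $(\infty,\dots,\infty)$, and let $\bfW$ have the resulting distribution. Replace each $W_i>v_i$ by an independent variable that is uniform on $(v_i,1)$. Then the df of $\bfone-\bfW$ is the required copula.
\end{proof}

If $\lambda$ is the image of $dr\otimes P$, $r>0$, under $r/\bfZ$, where $\bfZ$ is a generator, then we obtain \eqref{eq:gpc}.

Given an arbitrary copula $C$ and $\bfv\in(0,1]^d$, define the \emph{tail function}
\[
\ell(\bfx):=\frac{1-C(\bfone-\bfv\bfx)}{\norm{\bfv}_1},\qquad\bfx\in[0,1]^d.
\]
It is $1$-Lipschitz and satisfies $0\le\ell(\bfx)\le\norm{\bfx}$. Inclusion-exclusion, applied in both directions, gives
\begin{equation}\label{eq:defect}
2^{-d}\Delta(C,\bfv)\le\sup_{\bfx\in[0,1]^d,\ t\in[0,1]}\abs{\ell(t\bfx)-t\ell(\bfx)}\le2^d\Delta(C,\bfv).
\end{equation}
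Hence $\Delta(C,\bfv)\le2^{d+1}r$ whenever $\ell$ is uniformly within $r$ of a homogeneous function. This proves the first inequality in Theorem \ref{thm:main}(i).

Call a finitely supported signed measure $\nu$ on $[0,1]^d$ \emph{admissible} if $\tv\nu\le1$ and
\[
\int\norm{\bfx\bfz}\,\nu(d\bfx)\le0\qquad\text{for all }\bfz\in[0,\infty)^d.
\]

\begin{lemma}\label{lem:dual}
We have $\rho(C,\bfv)\le(d+1)\sup\set{\int\ell\,d\nu:\ \nu\text{ admissible}}$.
\end{lemma}

\begin{proof}
Denote the supremum by $\rho_0\in[0,1]$. Let $\gamma\in(0,1)$, and let $X$ be a finite $\gamma$-net of $[0,1]^d$ containing $\bfone$. The finite sums $h(\bfx)=\sum_k\norm{\bfx\bfz^{(k)}}$, $\bfz^{(k)}\ge\bfzero$, form a convex cone. By the separation theorem in $\R^X$, one of them satisfies $\abs{h-\ell}\le\rho_0+\gamma$ on $X$. It is Lipschitz with constant $h(\bfone)\le3$. Thus $\abs{h-\ell}\le\rho_0+5\gamma$ on $[0,1]^d$.

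It remains to correct the margins. Put $\bm\alpha:=\bfv/\norm{\bfv}_1$, so that $\ell(\bfe_i)=\alpha_i$. If $h(\bfe_i)>\alpha_i$, multiply the $i$-th component of every $\bfz^{(k)}$ by $\alpha_i/h(\bfe_i)$. Otherwise add the vector $(\alpha_i-h(\bfe_i))\bfe_i$ to the list. Each of these $d$ steps changes $h$ by at most $\rho_0+5\gamma$. We end with vectors $\bfz^{(1)},\dots,\bfz^{(n)}$ whose sum is $\bm\alpha$. A uniformly chosen one of the vectors $n\bfz^{(k)}/\bm\alpha$ is a generator, and its $D$-norm satisfies $\norm{\bm\alpha\bfx}_D=h(\bfx)$ for the corrected $h$. Now let $\gamma\downarrow0$.
\end{proof}

\section{Reduction to an Approximation Problem}\label{sec:reduction}

In this section and the next we assume $\Delta(C,\bfv)\le\eps$ and fix an admissible $\nu$. We have to bound $\int\ell\,d\nu$ from above.

Let $\mu$ be the distribution of $\bfv/(\bfone-\bfU)$ on $(0,\infty)^d$, divided by $\norm{\bfv}_1$. On this scale the threshold is $\bfone$, and
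\begin{equation}\label{eq:mu}
\mu(\bfy:\norm{\bfx\bfy}>1)=\ell(\bfx),\qquad\mu(\bfy:\norm{\bfy}>r)\le1/r,\quad r\ge1.
\end{equation}

For a function $F$ on $(0,\infty)^d$, let $V(F)\in[0,\infty]$ be the infimum of $\tv\kappa$ over all finite signed measures $\kappa$ on $[0,1]^d$ with
\[
F(\bfy)=\int1(\norm{\bfx\bfy}\le1)\,\kappa(d\bfx),\qquad\bfy\in(0,\infty)^d.
\]
This is a version of the Hardy--Krause variation. It is subadditive. It is also submultiplicative, because the product of the indicators belonging to $\bfx$ and $\bfx'$ is the indicator belonging to $\bfx\vee\bfx'$. In particular, $V\le2^d$ for the indicator of any product of intervals of the types $(0,a]$, $(a,b]$ and $(a,\infty)$ with $a\ge1$.

For bounded measurable $F$ put
\[
\mathcal L(F):=\int\big(2F(\bfy/2)-F(\bfy)\big)\,\mu(d\bfy).
\]
If $F(\bfone)=0$, then every representing measure $\kappa$ has total mass zero, and so $\mathcal L(F)=\int(\ell(\bfx)-2\ell(\bfx/2))\,\kappa(d\bfx)$. By \eqref{eq:defect},
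\begin{equation}\label{eq:LV}
\abs{\mathcal L(F)}\lesssim\eps V(F)\qquad\text{if }F(\bfone)=0.
\end{equation}

Next, split the function $g(\bfz):=\int\norm{\bfx\bfz}\,\nu(d\bfx)\le0$ as $g=g_0+g_1$, where
\[
g_0(\bfz):=\int\min(1,\norm{\bfx\bfz})\,\nu(d\bfx),\qquad g_1(\bfz):=\int(\norm{\bfx\bfz}-1)_+\,\nu(d\bfx).
\]
We maximize $g_0$ over the components that do not exceed the threshold:
\[
\Phi(\bfy):=\max\set{g_0(\bfz):\ \bfz\ge\bfzero,\ \bfz\vee\bfone=\bfy\vee\bfone}.
\]
Note that $\abs\Phi\le1$. Maximizing over an unobserved past in order to obtain a pointwise inequality is a familiar device from dynamic programming and ergodic optimization; see \citet{Jen19}.

\begin{lemma}\label{lem:reduction}
Let $K\ge1$, $R\in[1,\infty]$ and $\delta\ge0$. If $|\Phi(\bfy)-\tilde\Phi(\bfy)|\le\delta$ whenever $\norm{\bfy}\le R$, then
\[
\int\ell\,d\nu\lesssim\eps V(\tilde\Phi)+\eps K+\frac\delta K+\frac1R.
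\]
\end{lemma}

\begin{proof}
We may assume $V(\tilde\Phi)<\infty$. Since $\nu$ is carried by $[0,1]^d$, the value $g_1(\bfz)$ depends only on $\bfz\vee\bfone$. Therefore
\[
\Gamma(\bfy):=\Phi(\bfy)+g_1(\bfy)=\max\set{g(\bfz):\ \bfz\ge\bfzero,\ \bfz\vee\bfone=\bfy\vee\bfone}\le0.
\]
If $\bfz\vee\bfone=\bfy\vee\bfone$, then $(\bfz/2)\vee\bfone=(\bfy/2)\vee\bfone$. As $g$ is homogeneous, it follows that $2\Gamma(\bfy/2)\ge\Gamma(\bfy)$. Because $\Gamma\le0$, the same inequality holds for $\psi\Gamma$, where $\psi(\bfy):=1(\norm{\bfy}>K)$. Hence the bounded function
\[
H:=\psi\Gamma-g_1=\psi\Phi-(1-\psi)g_1
\]
satisfies
\[
2H(\bfy/2)-H(\bfy)\ge g_1(\bfy)-2g_1(\bfy/2)=\int\!\!\int_1^2 1(\norm{\bfx\bfy}>r)\,dr\,\nu(d\bfx).
\]
Integrating with respect to $\mu$ and using \eqref{eq:defect}, we obtain
\begin{equation}\label{eq:LH}
\mathcal L(H)\ge\int\!\!\int_1^2\ell(\bfx/r)\,dr\,\nu(d\bfx)=\log(2)\int\ell\,d\nu+O(\eps).
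\end{equation}

Now put $\tilde H:=1(K<\norm{\cdot}\le R)\,\tilde\Phi-(1-\psi)g_1$, so that $\tilde H(\bfone)=0$. For $\norm{\bfy}\le K$ we have $g_1(\bfy)=\int\!\int_1^K1(\norm{\bfx\bfy}>r)\,dr\,\nu(d\bfx)$. Thus $V((1-\psi)g_1)\le2K$, and \eqref{eq:LV} gives
\[
|\mathcal L(\tilde H)|\lesssim\eps V(\tilde\Phi)+\eps K.
\]
Finally, $|H-\tilde H|\le\delta\psi+1(\norm\cdot>R)$. By \eqref{eq:mu} this implies $|\mathcal L(H-\tilde H)|\le2\delta/K+2/R$. Insert both bounds in \eqref{eq:LH}.
\end{proof}

The choice $\tilde\Phi=0$, $\delta=1$, $K=\eps^{-1/2}$, $R=\infty$ already yields $\rho(C,\bfv)\lesssim\eps^{1/2}$. The optimal exponent requires a closer look at $\Phi$.

\section{The Upper Bound}\label{sec:upper}

The critical case occurs when exactly one component is below the threshold. The following lemma shows that maximization over one variable preserves more than Lipschitz continuity. In this lemma the components of $\bfx$ are numbered $0,\dots,m$. We write $Q:=[3/4,9/4]^n$ when dealing with functions of $n$ variables.

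\begin{lemma}\label{lem:second}
Let $\nu'$ be a finitely supported signed measure on $[0,1]^{m+1}$ with $\tv{\nu'}\le1$, and put
\begin{equation}\label{eq:f}
f(\bfw):=\max_{0\le w_0\le1}\int\min\Big(1,\max_{0\le i\le m}x_iw_i\Big)\,\nu'(d\bfx),\qquad\bfw=(w_1,\dots,w_m)\in\R^m.
\end{equation}
Then, for $\norm{\bfh}\le1/4$ and $\tau>0$,
\[
\int_Q\big(\abs{f(\bfw+\bfh)-2f(\bfw)+f(\bfw-\bfh)}-\tau\big)_+\,d\bfw\lesssim\frac{\norm{\bfh}^3}\tau.
\]
\end{lemma}

\begin{proof}
Put $r:=\norm{\bfh}$. Since $f$ is $1$-Lipschitz, we may assume $\tau<2r$. Fix a line $\bfw(t)=\bfw(0)+t\bfh/r$, and let $I$ be the interval on which $\bfw(t)\in(1/2,5/2)^m$. The maximum in \eqref{eq:f} is attained at $0$, at $1$, or at one of the finitely many points $x_iw_i/x_0$. Hence $F(t):=f(\bfw(t))$ is piecewise linear on $I$. Its derivative $q$ is a step function with $\abs q\le1$. We disregard the values of step functions at their jumps.

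\emph{Step 1.} We show that for each integer $k\ge0$ there is a set $P_k\subset I$ of $O(4^k)$ points such that
\begin{equation}\label{eq:almostmono}
q(t')\ge q(t)-O(2^{-k})\qquad\text{if $t<t'$ lie in one component of }I\setminus P_k.
\end{equation}

Put $x_{m+1}:=1$ and $w_{m+1}(t):=1$. Choose a set $A\subset(0,\infty)$ of $O(2^k)$ points, containing $1$, such that
\begin{equation}\label{eq:quantile}
\abs{\nu'}\big(\bfx:\ x_ix_j>0,\ x_j/x_i\in G\big)\le2^{-k},\qquad0\le i<j\le m+1,
\end{equation}
for every open interval $G$ disjoint from $A$. It suffices to take quantiles of each of these ratios.

Consider the affine functions $0$ and $aw_j(t)$, $a\in A$, $1\le j\le m+1$. Let $P_k$ consist of the points of $I$ at which two distinct functions of this family meet. Fix a component $I'$ of $I\setminus P_k$. On $I'$ the family is totally ordered, and it contains the constants $0$ and $1$. Its members with values in $[0,1]$ have slopes of modulus at most $2$, because $w_j\ge1/2$. By a \emph{path} we mean a convex combination $w_0(t)$, with constant weights, of two consecutive members with values in $[0,1]$. The graphs of the paths cover $I'\times[0,1]$.

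Along a path, none of the functions $w_i-aw_j$, $0\le i<j\le m+1$, $a\in A$, takes both signs on $I'$. So the interior of the range of $w_i/w_j$ on $I'$ is disjoint from $A$. By \eqref{eq:quantile}, for all $\bfx$ outside a set of $\abs{\nu'}$-measure $O(2^{-k})$, none of the differences $x_iw_i-x_jw_j$ takes both signs. For these $\bfx$ the integrand in \eqref{eq:f} is affine in $t\in I'$. For the remaining $\bfx$ it is $2$-Lipschitz. Let $F_0(t)$ be the integral in \eqref{eq:f} along the path. We conclude that any two difference quotients of $F_0$ on $I'$ differ by $O(2^{-k})$.

Let $t<t'$ be points of $I'$ at which $F$ is differentiable. Choose a path with $F_0(t)=F(t)$. Since $F_0\le F$, the difference quotients of $F_0$ over small intervals with right endpoint $t$ are at least $q(t)$. Therefore
\[
\frac{F(t')-F(t)}{t'-t}\ge\frac{F_0(t')-F_0(t)}{t'-t}\ge q(t)-O(2^{-k}).
\]
In the same way, a path that is optimal at $t'$ shows that the left-hand side is at most $q(t')+O(2^{-k})$. This proves \eqref{eq:almostmono}.

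\emph{Step 2.} By taking unions we may assume $P_0\subset P_1\subset\cdots$. Put $P_{-1}:=\emptyset$. On each component of $I\setminus P_k$, let $q_k$ be the running maximum of $q$. Then $\abs{q_k}\le1$ and $\abs{q_k-q}\lesssim2^{-k}$, and $q_k$ can jump downwards only at points of $P_k$.

At a point of $P_j\setminus P_{j-1}$, $j\le k$, a downward jump of $q$ has size $O(2^{-j})$. For $j=0$ this is trivial, and for $j\ge1$ it is \eqref{eq:almostmono} with $j-1$ in place of $k$. The same bound then holds for $q_k$. The downward jumps of $q_k$ thus add up to $O(\sum_{j\le k}4^j2^{-j})=O(2^k)$. Since $q_k$ is bounded, its total variation $\abs{dq_k}(I)$ is $O(2^k)$ as well.

\emph{Step 3.} If $[t-r,t+r]\subset I$, then, with a constant $c\ge 1$ depending only on $d$,
\begin{align*}
\abs{F(t+r)-2F(t)+F(t-r)}&=\abs{\int_0^r\big(q(t+a)-q(t+a-r)\big)\,da}\\
&\le cr2^{-k}+r\abs{dq_k}([t-r,t+r]).
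\end{align*}
Take the least $k\ge0$ with $cr2^{-k}\le\tau$. Then $2^k\lesssim r/\tau$, and the integral of the last term with respect to $t$ is $O(r^22^k)=O(r^3/\tau)$. Integration over all lines parallel to $\bfh$ that meet $Q$ finishes the proof.
\end{proof}

We turn this estimate into an approximation by thresholding a multiscale expansion, a standard method of nonlinear approximation \citep{DeV98}.

\begin{lemma}\label{lem:approx}
Let $2\le n\le m$ and $\delta\in(0,1/2]$, and let $f:\R^n\to[-1,1]$ be $1$-Lipschitz. If $n=m$, suppose in addition that $f$ has the form \eqref{eq:f}. Then there is a smooth function $\tilde f$ with compact support such that $|f-\tilde f|\lesssim\delta$ on $[1,2]^n$ and
\[
\int|\partial\tilde f|\lesssim M_d(\delta):=
\begin{cases}
\delta^{-1/3},&d=3,\\
\delta^{-1}\log^2(1/\delta),&d=4,\\
\delta^{3-d},&d\ge5.
\end{cases}
\]
\end{lemma}

\begin{proof}
Fix a smooth even probability density $\varphi$ supported in $[-1/16,1/16]^n$. Put $\varphi_j:=2^{jn}\varphi(2^j\cdot)$ and $f_j:=f*(\varphi_{j+1}-\varphi_j)$. Choose the integer $J$ with $\delta/2<2^{-J}\le\delta$. The function
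\[
f*\varphi_J*\varphi_J=f*\varphi_0*\varphi_0+\sum_{j=0}^{J-1}f_j*(\varphi_{j+1}+\varphi_j)
\]
differs from $f$ by at most $\delta$. Given thresholds $\tau_j\ge0$, put
\begin{align*}
\tilde f_j&:=1_Q\operatorname{sign}(f_j)(\abs{f_j}-\tau_j)_+,\\
\tilde f&:=(1_Qf)*\varphi_0*\varphi_0+\sum_{j=0}^{J-1}\tilde f_j*(\varphi_{j+1}+\varphi_j).
\end{align*}
Then $|f-\tilde f|\le\delta+2\sum_j\tau_j$ on $[1,2]^n$, and
\[
\int|\partial\tilde f|\lesssim1+\Sigma,\qquad\Sigma:=\sum_{j=0}^{J-1}2^{jn}\int_Q(\abs{f_j}-\tau_j)_+.
\]
Each of the following choices satisfies $\sum_j\tau_j\lesssim\delta$.

If $n\le d-2$, which forces $d\ge4$, take $\tau_j=0$. As $\abs{f_j}\lesssim2^{-j}$, we obtain $\Sigma\lesssim\delta^{1-n}\le\delta^{3-d}$.

Now let $n=m$. Since $\varphi$ is even,
\[
\abs{f_j(\bfw)}\le\int\abs{f(\bfw+\bfh)-2f(\bfw)+f(\bfw-\bfh)}\,\frac{\varphi_j(\bfh)+\varphi_{j+1}(\bfh)}2\,d\bfh.
\]
Jensen's inequality and Lemma \ref{lem:second} give
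\begin{equation}\label{eq:level}
\int_Q(\abs{f_j}-\tau)_+\lesssim2^{-3j}/\tau,\qquad\tau>0.
\end{equation}

For $d\ge5$ take $\tau_j=\delta2^{(j-J)/2}$. Since $m\ge4$,
\[
\Sigma\lesssim\delta^{-1}2^{J/2}\sum_{j<J}2^{j(m-7/2)}\lesssim\delta^{2-m}=\delta^{3-d}.
\]

For $d=4$ take $\tau_j=\delta/J$. Then $\Sigma\lesssim J^2/\delta$.

For $d=3$ take $\tau_j=0$ if $j\le2J/3$, and $\tau_j=\delta2^{J/3-j/2}$ otherwise. Inequality \eqref{eq:level} with $\tau=2^{-3j/2}$ shows that $\int_Q\abs{f_j}\lesssim2^{-3j/2}$. Hence
\[
\Sigma\lesssim\sum_{j\le2J/3}2^{j/2}+\delta^{-1}2^{-J/3}\sum_{j>2J/3}2^{-j/2}\lesssim\delta^{-1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:dual} it suffices to bound $\int\ell\,d\nu$. The sets
\[
E_T:=\set{\bfy\in(0,\infty)^d:\ y_i>1\text{ iff }i\in T},\qquad T\subset\set{1,\dots,d},
\]
partition $(0,\infty)^d$. On $E_T$, the function $\Phi$ depends only on $\bfy_T$.

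We first check that $V(1_{E_T}\Phi)\lesssim1$ if $\abs T\in\set{0,1,d}$. For $T=\emptyset$, the function $\Phi$ is constant on $E_T$. For $T=\set i$, its increments are bounded in modulus by those of the increasing function $y_i\mapsto\int\min(1,x_iy_i)\,\abs\nu(d\bfx)$. So it is a continuous function of $y_i$ with total variation at most one, and $\Phi(y_i)=\Phi(\infty)-\int_1^\infty1(y_i\le t)\,d\Phi(t)$. For $\abs T=d$ and $\bfy\in E_T$ we have
\[
\Phi(\bfy)=g_0(\bfy)=\int\!\!\int_0^1 1\big(\norm{((\bfx/r)\wedge\bfone)\bfy}>1\big)\,dr\,\nu(d\bfx).
\]

If $d=2$, there are no other sets $T$. Lemma \ref{lem:reduction} with $\tilde\Phi=\Phi$, $\delta=0$, $K=1$ and $R=\infty$ then yields $\rho(C,\bfv)\lesssim\eps$.

Let $d\ge3$. Since $\rho\le1$, we may assume that $\eps$ is small. Put $L:=\log(e/\eps)$, let $R$ be the least power of two with $R\ge1/\eps$, and let $\delta\in(0,1/2]$. For $2\le\abs T\le m$, split $E_T\cap(0,R]^d$ into $O(L^{m})$ boxes
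\[
\set{\bfy\in E_T:\ 2^{k_i}<y_i\le2^{k_i+1},\ i\in T},\qquad k_i\in\set{0,1,2,\dots}.
\]
On such a box put $w_i:=2^{-k_i}y_i\in(1,2]$, $i\in T$. Let $\nu'$ be the image of $\nu$ under the map that replaces $x_i$ by $\min(1,2^{k_i}x_i)$ for $i\in T$. Then
\[
\Phi(\bfy)=f(\bfw_T):=\max_{w_i\in[0,1],\ i\notin T}\int\min\Big(1,\max_{1\le i\le d}x_iw_i\Big)\,\nu'(d\bfx).
\]
The function $f$ satisfies the assumptions of Lemma \ref{lem:approx} with $n=\abs T$. Its approximation can be written on $(1,2]^n$ as
\[
\tilde f(\bfw_T)=(-1)^n\int_{[1,\infty)^n}1(\bfw_T\le\bft)\,\partial\tilde f(\bft)\,d\bft.
\]
Regarded as a function of $\bfy$ and multiplied by the indicator of the box, it therefore has $V\lesssim M_d(\delta)$. Summing over all boxes and all $T$, we obtain a function $\tilde\Phi$ with $|\Phi-\tilde\Phi|\lesssim\delta$ on $(0,R]^d$ and $V(\tilde\Phi)\lesssim L^mM_d(\delta)$. If $\delta\ge\eps$, then Lemma \ref{lem:reduction} with $K=(\delta/\eps)^{1/2}$ gives
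\[
\int\ell\,d\nu\lesssim\eps L^mM_d(\delta)+(\eps\delta)^{1/2}.
\]

Put $\beta:=1/3$ if $d=3$ and $\beta:=d-3$ if $d\ge4$, so that $\theta_d=(1+\beta)/(1+2\beta)$. Choose $\delta:=\eps^{1/(1+2\beta)}L^4$, which lies in $[\eps,1/2]$ for small $\eps$. The second term equals $\eps^{\theta_d}L^2$. The first is $O(\eps^{\theta_d}L^a)$, where $a=2/3$ for $d=3$, $a=1$ for $d=4$, and $a=11-3d<0$ for $d\ge5$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

For $d\ge3$ we join two dependence structures. The first governs the far tail, where the $d$-th component can exceed its threshold together with the others. The second governs the remaining part of the tail. They nearly agree on the first $m$ components, but the second has no extension to $d$ components that is comparably close to the first.

In this section points of $\R^d$ are written as $(\bfx,x_d)$ or $(\bfz,z_d)$, with $\bfx,\bfz\in\R^m$. For a finite signed measure $\pi$ with compact support in $[0,\infty)^n$, put $h_\pi(\bfy):=\int\norm{\bfy\bfw}\,\pi(d\bfw)$. For a function $f$ on $[0,\infty)^n$, let $N(f)$ be the infimum of $\tv\nu$ over all finite signed measures $\nu$ on $[0,1]^n$ with $f=h_\nu$. By inclusion-exclusion for maxima and minima, a minimum of multiples $a_iz_i$ of some of the coordinates, with $0\le a_i\lesssim1$, has $N\lesssim1$.

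\begin{lemma}\label{lem:join}
Let $K\ge1$ and $\eta>0$. Let $\pi$ be a measure on $[1/2,2]^m\times[0,2]$ and $\pi'$ a measure on $[1/2,2]^m$, both of mass $O(1)$ and both carried by $\set{z_m=1}$. Let $f$ and $g$ be functions on $[0,\infty)^m$ and $[0,\infty)^d$, respectively, which vanish on the coordinate axes. Suppose that
\begin{enumerate}[\upshape(a)]
\item $\abs{h_\pi(\bfx,0)-h_{\pi'}(\bfx)}\lesssim\eta$ for $\bfx\in[0,1]^m$;
\item $g(\bfz,z_d)\le f(\bfz)$ everywhere, $N(g)\lesssim1$ and $N(f)\lesssim K$;
\item $\int g\,d\pi-\int f\,d\pi'\gtrsim K\eta$.
\end{enumerate}
If $K$ is large enough in terms of the implied constants, then for every $s\in(0,1/d]$ there is a copula $C$ with
\[
\Delta(C,s\bfone)\lesssim\eta/K,\qquad\rho(C,s\bfone)\gtrsim\eta.
\]
\end{lemma}

\begin{proof}
Let $\lambda_0$ be the sum of two measures on $(0,\infty]^d$: the image of $dr\otimes\pi$, $0<r\le1/K$, under $(r/\bfz,2Kr/z_d)$, and the image of $dr\otimes\pi'$, $r>1/K$, under $(r/\bfz,\infty)$. For $(\bfx,x_d)\in[0,1]^d$, the $\lambda_0$-measure of $\set{w_i\le x_i\text{ for some }i\le d}$ is
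\[
\ell_0(\bfx,x_d)=\int\min\Big(\frac1K,\max\Big(\norm{\bfx\bfz},\frac{x_dz_d}{2K}\Big)\Big)\,d\pi+\int\Big(\norm{\bfx\bfz}-\frac1K\Big)_+d\pi'.
\]
We compare it with the homogeneous function
\[
H(\bfx,x_d):=h_{\pi'}(\bfx)+h_\pi\Big(\bfx,\frac{x_d}{2K}\Big)-h_\pi(\bfx,0).
\]
Since $x_dz_d/(2K)\le1/K$, we have
\[
(\ell_0-H)(\bfx,x_d)=\int\min(1/K,\norm{\bfx\bfz})\,d\pi-\int\min(1/K,\norm{\bfx\bfz})\,d\pi'.
\]
Put $\bfx':=(K\bfx/2)\wedge\bfone$. For $\bfz\ge\bfone/2$ with $z_m=1$, the integrand equals
\[
\frac2K\min\Big(\frac{z_m}2,\norm{\bfx'\bfz}\Big)=\frac2K\Big(\norm{\tfrac12\bfe_m\bfz}+\norm{\bfx'\bfz}-\norm{(\bfx'\vee\tfrac12\bfe_m)\bfz}\Big).
\]
Thus (a) implies $\ell_0=H+O(\eta/K)$ on $[0,1]^d$.

The functions $t\mapsto\ell_0(t\bfe_i)$ are $B$-Lipschitz for some $B$ with $1\le B\lesssim1$. For each $i$, add to $\lambda_0$ the measure with df $Bt-\ell_0(t\bfe_i)$, $0\le t\le1$, on the line where all components except the $i$-th are infinite. The new measure has margins $B\,dt$ on $[0,1]$. Scale its points by $s$ and its mass by $s/B$, and apply Lemma \ref{lem:copula}. This gives a copula $C$ whose tail function $\ell$ for $\bfv=s\bfone$ satisfies
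\[
Bd\,\ell=\ell_0+\sum_{i=1}^d\big(Bx_i-\ell_0(x_i\bfe_i)\big)=H+\Lambda+O(\eta/K),
\]
with a linear function $\Lambda$. By \eqref{eq:defect}, $\Delta(C,s\bfone)\lesssim\eta/K$.

Let $r>\rho(C,s\bfone)$. There is a $D$-norm, with generator $(\bfZ,Z_d)$ say, such that $B\norm\cdot_D=H+\Lambda+O(r+\eta/K)$ on $[0,1]^d$. Evaluate this at $(\bfx,0)$. Evaluate it also at $(\bfx/(2K),x_d)$, multiply by $2K$ and use (a). Uniformly on $[0,1]^d$ we obtain
\begin{align*}
B\norm{(\bfx,0)}_D&=h_{\pi'}(\bfx)+\Lambda(\bfx,0)+O(r+\eta/K),\\
B\norm{(\bfx,2Kx_d)}_D&=h_\pi(\bfx,x_d)+\Lambda(\bfx,2Kx_d)+O(Kr+\eta).
\end{align*}
Integrate the first line against a measure of norm $O(K)$ that represents $f$, and the second against a measure of norm $O(1)$ that represents $g$. These measures annihilate linear functions, because $f$ and $g$ vanish at the unit vectors. By Fubini's theorem,
\begin{align*}
B\,E\big(f(\bfZ)\big)&=\int f\,d\pi'+O(Kr+\eta),\\
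B\,E\big(g(\bfZ,2KZ_d)\big)&=\int g\,d\pi+O(Kr+\eta).
\end{align*}
Now $g\le f$ and (c) give $K\eta\lesssim Kr+\eta$. For large $K$ this forces $r\gtrsim\eta$.
\end{proof}

\begin{exam}[$d=2$]\label{ex:two}
With probability $1-s$, let $\bfU$ be uniform on the diagonal of $[0,1-s]^2$. With probability $(1-\eps)s$, let it be uniform on the diagonal of $[1-s,1]^2$, and with probability $\eps s$ uniform on this whole square. Its df $C$ is a copula, and
\[
P(\bfU\ge\bfone-\bfu)=(1-\eps)\min(u_1,u_2)+\eps u_1u_2/s,\qquad\bfu\in[0,s]^2.
\]
Hence $\Delta(C,s\bfone)=\eps/8$ and $\rho(C,s\bfone)\ge\Delta(C,s\bfone)/8=\eps/64$.
\end{exam}

\begin{exam}[$d=3$]\label{ex:three}
For a large integer $n$ we verify the assumptions of Lemma \ref{lem:join} with $K=n$ and $\eta=n^{-4}$. Put
\[
A:=\{2^{i/n}:0\le i<n\},\qquad A':=\{2^{j/n^2}:0\le j<n\},\qquad\tau:=\frac1{4n^2},
\]
with integers $i,j$. The product set $AA'$ consists of $n^2$ points of $[1,2)$. Their distances from each other and from $2$ exceed $2\tau$. Let $\pi$ be the uniform distribution on the points $(aa',1,a)$, and let $\pi'$ be the uniform distribution on the points $(aa'\pm\tau,1)$, where $a\in A$, $a'\in A'$.

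The $1$-Lipschitz function $t\mapsto\max(x_1t,x_2)$ is affine on all but at most one of the intervals $[aa'-\tau,aa'+\tau]$. So $\abs{h_\pi(\bfx,0)-h_{\pi'}(\bfx)}\le\tau/n^2$, which is (a).

For a finite nonempty set $S\subset[1,2]$ put
\[
\psi_S(y,z):=\min\Big(y,z,\min_{a\in S}\abs{y-az}\Big),\qquad y,z\ge0.
\]
The function $\psi_S(\cdot,1)$ is piecewise linear, with slopes in $\set{-1,0,1}$ and with $O(\abs S)$ kinks $t_j\in[1/2,3]$. Therefore $\psi_S(y,z)=y+\sum_j\gamma_j(\max(y,t_jz)-t_jz)$ with $\abs{\gamma_j}\le2$, and $N(\psi_S)\lesssim\abs S$. Define
\begin{align*}
f(z_1,z_2)&:=-\frac1n\psi_{AA'}(z_1,z_2),\\
g(z_1,z_2,z_3)&:=-\frac1n\big(\psi_{A'}(z_1,z_3)+2\psi_A(z_3,z_2)+\min(z_1,z_2)-\min(z_1,z_2,z_3)\big).
\end{align*}
Both functions vanish on the axes, $N(f)\lesssim n$ and $N(g)\lesssim1$. The inequality
\[
\abs{z_1-aa'z_2}\le\abs{z_1-a'z_3}+2\abs{z_3-az_2}
\]
remains true when all three moduli are truncated at $\min(z_1,z_2,z_3)$. Raising the truncation level on the left to $\min(z_1,z_2)$ adds at most $\min(z_1,z_2)-\min(z_1,z_2,z_3)$. Minimizing over $a$ and $a'$ now gives $g\le f$, and (b) follows.

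Finally, $\int g\,d\pi=0$ and $\int f\,d\pi'=-\tau/n=-K\eta/4$. This is (c).
\end{exam}

\begin{exam}[$d\ge4$]\label{ex:four}
For small $\delta>0$ we verify the assumptions of Lemma \ref{lem:join} with $K=\delta^{2-m}$ and $\eta=\delta^{m-1}$. Note that $K\eta=\delta$, and that $K\to\infty$ as $\delta\downarrow0$. Write
\[
z_*:=\min_{i\le m}z_i,\qquad\xi(\bfz):=\sum_{i<m}(z_i-z_m),\qquad\mathcal C_a:=\set{\bfz\in(0,\infty)^m:\norm{\bfz}\le az_*}.
\]
Below, $d\bfw$ denotes Lebesgue measure on $\set{\bfw\in(0,\infty)^m:w_m=1}$. Fix smooth functions $\chi_0,\chi:(0,\infty)^m\to[0,1]$, homogeneous of degree zero, such that $\chi_0(\bfone)=1$, $\chi_0=0$ outside $\mathcal C_2$, $\chi=1$ on $\mathcal C_3$, and $\chi=0$ outside $\mathcal C_4$.

\emph{The measures.} Fix a smooth function $\psi$ on $\R$ with support in $[-1,1]$ and $\psi^{(m-2)}(0)=1$. Put
\[
G(\bfy):=\frac{\delta^{m-1}}{y_m}\,\chi_0(\bfy)\,\psi\Big(\frac{\xi(\bfy)}{\delta y_m}\Big),\qquad\sigma(d\bfw):=-\partial G(\bfw)\,d\bfw.
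\]
The signed measure $\sigma$ is carried by the set $\set{\bfw\in\mathcal C_2:w_m=1,\ \abs{\xi(\bfw)}\le\delta}$, which is contained in $[1/2,2]^m$ and has $d\bfw$-measure $O(\delta)$. Where $y_m=1$, the partial derivatives of $\xi(\bfy)/y_m$ are $1,\dots,1,-(m-1+\xi(\bfy))$. On the carrying set the density of $\sigma$ is therefore
\[
(m-1)\delta^{-1}\chi_0(\bfw)\psi^{(m)}(\xi(\bfw)/\delta)+O(1).
\]
In particular, $\tv\sigma\lesssim1$. The image of $\chi_0(\bfw)\,d\bfw$ under $\xi$ has a smooth density $p$ with $p(0)>0$. Since $\int_0^1t\psi^{(m)}(t)\,dt=\psi^{(m-2)}(0)=1$, we obtain
\begin{equation}\label{eq:gap}
\int\xi_+\,d\sigma=(m-1)p(0)\delta+O(\delta^2).
\end{equation}
Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition. Put $\pi':=\sigma_-$, and let $\pi$ be the image of $\sigma_+$ under $\bfz\mapsto(\bfz,2\cdot1(\xi(\bfz)>0))$.

The function $G$ is homogeneous of degree $-1$ and vanishes outside $\mathcal C_2$. Hence $G(\bfy)=(-1)^m\int_{\bft\ge\bfy}\partial G(\bft)\,d\bft$. The substitution $\bft=r\bfw$, $d\bft=r^{m-1}dr\,d\bfw$, yields
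\[
\int\min_{i\le m}(x_iw_i)\,\sigma(d\bfw)=(-1)^{m-1}G(\bfone/\bfx),\qquad\bfx\in(0,\infty)^m.
\]
Let $T$ be a nonempty proper subset of $\set{1,\dots,m}$. Sending $x_i\to\infty$ for $i\notin T$, we see that $\int\min_{i\in T}(x_iw_i)\,d\sigma=0$. By inclusion-exclusion, $h_\sigma(\bfx)=G(\bfone/\bfx)$. This is $O(\delta^{m-1})$ on $(0,1]^m$, and (a) follows by continuity.

\emph{The functions.} Put
\[
g(\bfz,z_d):=\sum_{i<m}\big(\min(z_i,t)-\min(z_m,t)\big),\qquad\text{where }t:=\min(z_d,2z_*).
\]
Then $g$ vanishes on the axes and $N(g)\lesssim1$. If $t\le z_m$, then $g\le0$, and otherwise $g\le\xi(\bfz)$. Also $g\le mt$. Thus
\begin{equation}\label{eq:gbound}
g(\bfz,z_d)\le\min\big(\xi(\bfz)_+,2mz_*\big).
\end{equation}
For $\bfz$ in the support of $\sigma$ we have $g(\bfz,0)=0$ and $g(\bfz,2)=\xi(\bfz)$. So $\int g\,d\pi=\int\xi_+\,d\sigma_+$.

Fix a smooth function $\phi$ on $\R$ with $t_+\le\phi(t)\le t_++1$ everywhere and $\phi(t)=t_+$ for $\abs t\ge1$. Fix $\gamma\in(0,1]$, depending only on $d$, such that $\gamma\tv\sigma\le p(0)$. Put
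\begin{align*}
F(\bfz)&:=\chi(\bfz)\,\gamma\delta z_m\,\phi\Big(\frac{\xi(\bfz)}{\gamma\delta z_m}\Big),\\
f(\bfz)&:=F(\bfz)+2m\big(\min(\norm{\bfz},3z_*)-\min(\norm{\bfz},2z_*)\big),
\end{align*}
with $F:=0$ outside $\mathcal C_4$. Then $f$ vanishes on the axes, and both of its summands are nonnegative. On $\mathcal C_3$ the first is at least $\xi_+$. Outside $\mathcal C_3$ the second equals $2mz_*$. By \eqref{eq:gbound}, $g\le f$.

Inclusion-exclusion expresses the second summand through minima of multiples of coordinates, so it has $N\lesssim1$. The function $F$ is homogeneous and vanishes outside $\mathcal C_4$. The same substitution as before gives
\[
F(\bfz)=\int_{\bfzero<\bft\le\bfz}\partial F(\bft)\,d\bft=\int\min_{i\le m}(z_i/w_i)\,\partial F(\bfw)\,d\bfw,
\]
where only $\bfw\in[1/4,4]^m$ contribute. We have $\abs{\partial F(\bfw)}\lesssim\delta^{1-m}$ if $\abs{\xi(\bfw)}\le\delta$, and $\abs{\partial F(\bfw)}\lesssim1$ otherwise. Hence $N(F)\lesssim\delta^{2-m}=K$, which completes the proof of (b).

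On the support of $\sigma$ we have $f\le\xi_++\gamma\delta$. By \eqref{eq:gap},
\[
\int g\,d\pi-\int f\,d\pi'\ge\int\xi_+\,d\sigma-\gamma\delta\tv\sigma\ge(m-2)p(0)\delta+O(\delta^2).
\]
As $m\ge3$, this gives (c) for small $\delta$.
\end{exam}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
A copula that works for some $\eps_0$ also works for all $\eps\in[\eps_0,1]$, with a smaller constant. So it suffices to treat small $\eps$. The case $d=2$ is Example \ref{ex:two}.

For $d=3$, Lemma \ref{lem:join} and Example \ref{ex:three} give copulas with $\Delta\lesssim n^{-5}$ and $\rho\gtrsim n^{-4}$. Take for $n$ the integer part of a large constant times $\eps^{-1/5}$.

For $d\ge4$, Lemma \ref{lem:join} and Example \ref{ex:four} give copulas with $\Delta\lesssim\delta^{2d-5}$ and $\rho\gtrsim\delta^{d-2}$. Take for $\delta$ a small constant times $\eps^{1/(2d-5)}$.
\end{proof}

\section{Consequences for Estimation and Testing}\label{sec:stat}

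Let $\bfU^{(1)},\dots,\bfU^{(n)}$ be independent observations from the copula $C$; thus the margins are taken to be known. Fix $\bfv=s\bfone$ with $s\in(0,1/d]$.

\citet[Section 7]{FPW} estimate the left-hand side of \eqref{eq:stab} by the empirical version of the right-hand side. If $\Delta(C,\bfv)\le\eps$, this estimator has bias at most $\eps\norm{\bfv}_1$ for all $T$, $\bfu$ and $t$. For the copulas in Theorem \ref{thm:main}(ii), inclusion-exclusion shows that every model of the form \eqref{eq:gpc} misses one of these probabilities by at least $2^{-d}c_d\,\eps^{\theta_d}\norm{\bfv}_1$. For $d\ge3$, direct extrapolation can therefore have a maximal bias of smaller order than the error of the best-fitting GPC.

The same authors select the threshold by testing exceedance stability along one direction. Related procedures are given by \citet{AFF19} and \citet{WD19}. We consider a test that uses all directions and all margins. Let $\hat\Delta_n$ be defined like $\Delta(C,\bfv)$, with empirical probabilities in place of $P$. Let $k:=n\norm{\bfv}_1$ be the expected number of marginal exceedances.

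The orthants involved form a Vapnik--Chervonenkis class, and their union has probability at most $\norm{\bfv}_1$. By the maximal inequality for such classes \citep[Theorems 2.6.7 and 2.14.1]{vdVW96}, the expected maximal error of their empirical probabilities is $O((\norm{\bfv}_1/n)^{1/2})$. So there is a constant $b_d$, depending only on $d$, with
\begin{equation}\label{eq:emp}
E\big|\hat\Delta_n-\Delta(C,\bfv)\big|\le b_d\,k^{-1/2}.
\end{equation}

\begin{cor}
Let $\alpha\in(0,1)$, and suppose that $a:=b_d/(\alpha\sqrt k)\le1/3$. The test that rejects \eqref{eq:gpc} when $\hat\Delta_n>2a$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item Its level is at most $\alpha$.
\item Its power is at least $1-\alpha$ whenever $\rho(C,\bfv)>c_d'(3a)^{\theta_d}\log^2(e/(3a))$. The logarithmic factor can be omitted if $d=2$.
\item Its power is at most $\alpha$ against some copula with $\rho(C,\bfv)\ge c_d\,a^{\theta_d}$.
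\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:emp} and Markov's inequality, $|\hat\Delta_n-\Delta(C,\bfv)|\le a$ with probability at least $1-\alpha$. The rejection probability is thus at most $\alpha$ if $\Delta(C,\bfv)\le a$, and at least $1-\alpha$ if $\Delta(C,\bfv)>3a$. Under \eqref{eq:gpc} the defect is zero, which gives (i). Assertion (ii) follows from Theorem \ref{thm:main}(i) with $\eps=3a$, and (iii) from Theorem \ref{thm:main}(ii) with $\eps=a$.
\end{proof}

Up to logarithms, the separation rate of this test is $k^{-\theta_d/2}$. It equals $k^{-1/2}$, $k^{-2/5}$ and $k^{-1/3}$ for $d=2,3,4$, and it approaches $k^{-1/4}$ as $d$ grows. The maximal inequality behind \eqref{eq:emp} also applies to the empirical version of $\rho(C,\bfv)$, so a test based on that statistic separates at the rate $k^{-1/2}$ in every fixed dimension. The test based on $\hat\Delta_n$ attains this rate exactly when $d=2$.

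\end{document}
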